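# Identifying Counterfactuals in Causal Bayesian Networks with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Galhotra and Halpern showed that if the rows of the conditional probability tables of a causal Bayesian network (CBN) respond independently, then the probability of every counterfactual formula can be computed from the joint distribution of all the variables. We determine exactly what can be computed when an arbitrary set of variables, mediators included, is hidden. Every formula has a unique polynomial normal form. From it we obtain a necessary and sufficient condition for the probability of one formula given another to be identified, and an expression for that probability when it is. Deciding identification is $\mathsf{C_=P}$-complete. For the probabilities of necessity and sufficiency, we give a necessary and sufficient graphical condition that can be checked in polynomial time. The same condition characterizes when *all* formulas with given treatments and outcomes are identified.

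## 1 Introduction

Questions of attribution compare what happened with what would have happened. A patient took a drug and recovered; would she have recovered without it? A functional causal model assigns a probability to such an event. A CBN by itself does not, since its conditional probability tables (cpts) do not say how the responses of a variable to different settings of its parents are related. The usual remedy is to compute bounds (Balke and Pearl 1994; Tian and Pearl 2000).

Galhotra and Halpern (2024) instead take all these responses to be mutually independent. They prove that every formula then has a unique probability, and that this probability can be calculated from observational information (their Theorems 3.7 and 5.3). Beckers (2025a, 2025b) developed such a semantics independently. The calculation uses the cpts, so it requires observing the relevant variables together with all their parents. Watson and Beckers (2026) consider a binary treatment and outcome with one hidden confounder. They point out that identification is lost there, and derive sharp bounds under further assumptions. To our knowledge, no criterion for identification under this semantics has been given for general graphs with hidden variables.

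Without the independence assumption, much is known. Shpitser and Pearl (2007) and Correa, Lee, and Bareinboim (2021) give identification algorithms for conjunctions of counterfactual events, and Park and Lee (2026) extend this work to Markov equivalence classes. For one unconfounded treatment, Koch and Imai (2025) show that only additive functions of the potential outcomes have identified expectations. These results do not settle our problem. They take no advantage of the independence of responses. Moreover, the graphical algorithms use only the *latent projection* of the graph, which retains the directed paths and common causes running through hidden variables and forgets everything else. The graphs

$$X\to Y,\qquad X\to L\to Y,\qquad X\to Y\leftarrow L,$$

with $L$ hidden, have the same latent projection. We shall see that they identify three different sets of formulas.

We solve the problem for every dag and every set of hidden variables with unspecified finite ranges. Our main result, Theorem 4.3, characterizes the pairs of formulas $\varphi,\psi$ for which $\Pr(\varphi\mid\psi)$ is identified. Both may be arbitrary Boolean combinations of counterfactuals. When the criterion holds, it yields an expression in the observational distribution. When it fails, identification fails at almost every CBN with large enough hidden ranges. Galhotra and Halpern's Theorem 5.3 is the case where nothing is hidden. We also find the complexity of the criterion (Theorem 4.4), and the exact graphical condition under which all formulas with given treatments and outcomes are identified (Theorem 5.3). It turns out that if any such formula is not identified, then neither is one of the probabilities of necessity and sufficiency.

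We borrow two sets of tools. The description of the observational distribution in Lemma 4.2 is due to Tian and Pearl (2002) and Evans and Richardson (2019). The normal form is modeled on the theory of graph homomorphism counts, in particular Möbius inversion and the algebraic independence of the counts of connected graphs (see Lovász 2012).

Section 2 reviews the semantics. Section 3 constructs the normal form, and Section 4 uses it to characterize identification. Section 5 proves the graphical criterion and treats a single hidden mediator in full.

## 2 CBNs with Hidden Variables

Fix a dag $G$ on $n$ variables, partitioned into a set $O$ of *observed* variables and a set $H$ of *hidden* variables. Hidden variables may have parents. Each $V\in O$ has a given range $\{0,\dots,d_V-1\}$, where $2\le d_V\le d$. All paths are directed and may have length 0, so a variable is its own ancestor.

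A *CBN* $M$ on $G$ specifies a nonempty finite range for each hidden variable and a cpt for each variable. A *row* is a pair $(W,p)$, where $p$ is a setting of the parents of $W$. The cpt for $W$ assigns this row a distribution $P(W=\cdot\mid p)$.

A *formula* is a Boolean combination of expressions $[\vec X\gets\vec x]\chi$, where $\chi$ is a Boolean combination of primitive events $V=v$. The intervention may be empty. Formulas mention only observed variables.

To evaluate a formula, draw a *response* $F(W,p)$ from the distribution of each row, with all responses mutually independent. An intervention then determines a *world*. The variables intervened on take their assigned values, and every other variable $W$ takes the value $F(W,p)$, where $p$ is the setting of its parents in that world. All worlds share the same responses. We write $\Pr_M(\varphi)$ for the probability that $\varphi$ is true. This is the semantics of Galhotra and Halpern (2024, Sections 3 and 4).

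The *observational distribution* of $M$ is the distribution of $O$ under the empty intervention. We call $M$ *positive* if every setting of $O$ has positive probability. Some such assumption is needed even when $H=\emptyset$, since data say nothing about a row that is never used.

**Definition 2.1.** $\Pr(\varphi\mid\psi)$ is *identified* if $\Pr_M(\varphi\mid\psi)=\Pr_{M'}(\varphi\mid\psi)$ for all positive CBNs $M,M'$ on $G$ that have the same observational distribution and give $\psi$ positive probability. When $\psi$ is *true*, we say that $\varphi$ is identified.

## 3 Giving formulas a normal form

### 3.1 The problem

A hidden mediator can destroy identification even when there is no confounding.

**Example 3.1.** Consider $X\to L\to Y$, with $X$ and $Y$ binary and $L$ hidden. Put
$$a_l=P(L=l\mid X=0),\qquad b_l=P(L=l\mid X=1),\qquad q_l=P(Y=1\mid L=l).$$
The data determine $p_0=\sum_l a_lq_l$ and $p_1=\sum_l b_lq_l$. The formula $[X\gets1](Y=1)\wedge[X\gets0](Y=0)$ can hold only if $L$ differs in the two worlds. Its probability is therefore

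$$\sum_{l\ne l'}b_lq_l\,a_{l'}(1-q_{l'})\;=\;p_1-p_1p_0-\sum_l a_lb_lq_l+\sum_l a_lb_lq_l^2. \tag{1}$$

If every $q_l$ is $1/2$, this equals $1/4$ when $L$ copies $X$ and $0$ when $L$ is constant. The observational distributions are the same.

The right side of (1) is a polynomial in four sums, two of which are available from data. Every formula has an expression of this kind. To draw conclusions from it, we must choose the sums so that no identities hold among them.

### 3.2 Diagrams and atoms

**Definition 3.2.** A *diagram* $D$ consists of a finite set of *indices*, each having a hidden variable as its *type*, and a finite multiset of *factors* $\langle W=w\mid p\rangle$. A factor has an *output* $w$ for $W$ and a list $p$ of *inputs*, one for each parent of $W$. An entry for an observed variable is one of its values. An entry for a hidden variable is an index of that type. Every index must be the output of at least one factor. The *value* of $D$ in $M$ is

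$$[D]_M=\sum_h\ \prod_{\langle W=w\mid p\rangle\in D}P(W=h(w)\mid h(p)),$$

where $h$ sends each index to a value of its type and leaves observed values unchanged.

We identify diagrams that differ by a type-preserving renaming of indices. Thus there are finitely many diagrams with a given number of factors. The empty diagram has value 1.

Joining factors that share an index divides a diagram into *components*, and its value is the product of theirs. A diagram with exactly one component is *connected*. An index is *idle* if it occurs only once, necessarily as an output.

Since the entries of a row sum to 1, one output of each observed variable is redundant. It will be convenient to let the choice of this output depend on the component.

**Definition 3.3.** The *reference value* of $V\in O$ in a connected diagram is 1 if some factor has the input $V=0$, and is 0 otherwise. An *atom* is a connected diagram with no idle index in which no factor for an observed variable outputs that variable's reference value. A diagram is *reduced* if all its components are atoms.

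For example, $p_0$, $p_1$, and the last two sums in (1) are values of atoms.

### 3.3 Existence and uniqueness of the normal form

**Theorem 3.4.** *For every formula $\varphi$, there is an integer polynomial $\mathrm{NF}(\varphi)$, with atoms as its indeterminates, that evaluates to $\Pr_M(\varphi)$ in every CBN $M$ on $G$. If $\varphi$ involves $k$ distinct interventions, counting the empty one, then $\mathrm{NF}(\varphi)$ can be computed in time $(kd)^{O(kn)}|\varphi|^{O(1)}$.*

**Proof:** Consider settings $\omega_1,\dots,\omega_k$ of all the variables, where $\omega_i$ agrees with the $i$th intervention. These are the $k$ worlds exactly when
$$F(W,\omega_i(\mathrm{Pa}(W)))=\omega_i(W)$$
for each $i$ and each $W$ not set by intervention $i$. Call the tuple a *run* if these requirements do not demand two different responses from one row. The probability of a run is a product of cpt entries, one for each *distinct* row used.

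The *pattern* of a run records its observed values and, for each hidden $L$, the partition of $\{1,\dots,k\}$ according to the value of $L$. The pattern determines which rows coincide and whether $\varphi$ is true. It gives a diagram $D$, with the blocks of the partitions as indices and one factor for each distinct row used. Every index is an output, since hidden variables are never intervened on. The total probability of the runs with this pattern is $[D]^{\rm inj}$, the part of the sum $[D]$ in which $h$ is injective on each type. This remains true if the hidden ranges are too small to realize the pattern, as both quantities are then 0.

Let $\pi$ range over the partitions of the indices into blocks of a single type. Let $D/\pi$ be the result of merging each block, keeping all factors with multiplicity. We have $[D]=\sum_\pi[D/\pi]^{\rm inj}$ for every diagram, so Möbius inversion on the partition lattices gives

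$$[D]^{\rm inj}=\sum_\pi\Big(\prod_{B\in\pi}(-1)^{|B|-1}(|B|-1)!\Big)[D/\pi].$$

Thus $\Pr_M(\varphi)$ is an integer combination, independent of $M$, of values of diagrams with at most $kn$ factors. Now apply the following rules, in some fixed order, for as long as possible.

1. Delete an idle index together with its factor.
2. If a factor $\langle V=r\mid p\rangle$ outputs the reference value of $V$ in its component, replace $D$ by $D^--\sum_{v\ne r}D^v$. Here $D^-$ omits the factor, and $D^v$ changes its output to $v$.

Both rules preserve values, because rows sum to 1. Changing an observed output affects neither the components nor the reference values. Deleting a factor can only shrink components, so the reference value relevant to a given factor can change only from 1 to 0. Hence, along any branch of the rewriting, rule 2 is applied at most twice to each factor. A diagram with $m$ factors is therefore rewritten, in at most $3m$ steps per branch, as a signed sum of at most $d^{2m}$ reduced diagrams with at most $m$ factors each. Each of these is a monomial in atoms.

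There are at most $(kd)^{kn}$ patterns and $k^{kn}$ partitions for each. Two diagrams can be compared by trying at most $(k!)^n$ renamings. The time bound follows. ∎

The next theorem shows that $\mathrm{NF}(\varphi)$ is unique.

**Theorem 3.5.** *No nonzero real polynomial in the atoms evaluates to 0 in all CBNs on $G$.*

**Proof:** We must show that the values of reduced diagrams are linearly independent functions of $M$. Call a diagram *plain* if it has no idle index and no observed output 0. We first prove linear independence for plain diagrams.

Suppose that $\sum_D c_D[D]=0$, where the sum is over a nonempty finite set of plain diagrams and all $c_D\ne0$. Let $m$ be the largest number of factors in any of them; clearly $m\geq 1$. Give each hidden variable the range $\{0,\dots,m\}$. Let every row in which some hidden parent is 0 respond 0 with probability 1. For every other row, set
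$$P(W=w\mid p)=t_{W,w,p}\quad(w\neq0),\qquad P(W=0\mid p)=1-\sum_{w\ne0}t_{W,w,p}.$$
This is a CBN for all small positive $t$, so our relation is a polynomial identity in $t$.

For a diagram $E$ with no observed output 0, let
$$\hom(E)=\sum_h\prod_{\langle W=w\mid p\rangle\in E}t_{W,h(w),h(p)},$$
where $h$ sends indices to $\{1,\dots,m\}$.

We extract the part of degree $m$ from the identity. Only diagrams $D$ with $m$ factors contribute. Split the sum $[D]$ according to the set $Z$ of indices sent to 0. If an index in $Z$ is an input of some factor, then that factor is constant and the degree is less than $m$. Otherwise the part of degree $m$ is $\pm\hom(D_Z)$, where $D_Z$ is obtained by discarding $Z$ and giving each factor whose output was in $Z$ its own fresh output index. We have $D_\emptyset=D$, while $D_Z$ has an idle index if $Z\ne\emptyset$. Terms with $Z\neq\emptyset$ therefore cannot cancel any $c_D$ when we collect equal diagrams. We obtain a nontrivial linear relation among the polynomials $\hom(E)$ for distinct diagrams $E$ with $m$ factors.

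Among the diagrams with a nonzero coefficient in this relation, choose $E$ with the most indices. It has at most $m$ indices, so there is an injective $h$. If the monomial that $h$ contributes to $\hom(E)$ also occurs in $\hom(E')$, then $E$ is obtained from $E'$ by merging indices. For $E'$ in the relation, the choice of $E$ forces $E'=E$. So this monomial does not cancel, a contradiction.

Finally, in each component of a diagram, interchange the outputs 0 and 1 of every observed variable whose reference value is 1. This leaves inputs and reference values unchanged, and gives a bijection between plain and reduced diagrams with at most $m$ factors, for every $m$. The values of the plain ones are linearly independent. By the rewriting above, they lie in the span of the values of the equally many reduced ones. So the latter are linearly independent too. ∎

### 3.4 Discussion

When $H=\emptyset$, the atoms are the factors $\langle V=v\mid p\rangle$ with $v\ne0$. The normal form is then Galhotra and Halpern's sum of products of cpt entries, with one entry per row eliminated.

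With hidden variables, new atoms appear. Some describe a hidden cause shared by two worlds. Others, like the last two in (1), describe worlds that diverge and then happen to agree again at a hidden variable. Theorem 3.5 says that there are no algebraic relations among any of these quantities. It depends on the hidden ranges being unrestricted, since a CBN with fixed ranges has only finitely many parameters.

## 4 Converting a Normal Form to an Observational Expression

We next determine which atoms can be recovered from data.

Given a setting $o$ of $O$, define $W^o$ recursively as the response of the row of $W$ in which each observed parent $V$ has value $o(V)$ and each hidden parent $L$ has value $L^o$. For $C\subseteq O$, put
$$Q[C](o)=\Pr\big(V^o=o(V)\text{ for all }V\in C\big).$$
These are the *c-factors* of Tian and Pearl (2002). Note that $Q[O]$ is the observational distribution and that $Q[C]\ge Q[O]$.

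Let $C^+$ consist of $C$ and the hidden variables that have a path to $C$ on which only the last variable is observed. Let $D(C,o)$ be the diagram with one index for each hidden variable in $C^+$, one factor for each variable in $C^+$, and all observed entries taken from $o$. Then $Q[C](o)=[D(C,o)]$.

The components of $D(C,o)$ have the form $D(K,o)$, where the sets $K$ partition $C$. These sets are the *districts* of $C$. A variable in $C$ is a *sink* of $C$ if it has no child in $C^+$.

**Definition 4.1.** A set is *reachable* if it can be obtained from $O$ by repeatedly deleting a sink or passing to a district. An atom is *visible* if it has the form $D(C,o)$ with $C$ reachable.

There are finitely many visible atoms. They are essentially the parameters of the nested Markov model of Evans and Richardson (2019), and the following lemma restates known facts about that model in our notation. The algebraic independence of the visible atoms alone corresponds to the dimension theorem of Evans (2018).

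**Lemma 4.2.** *(a) In positive CBNs, $Q[C](o)$ is given by a rational function of the observational distribution whenever $C$ is reachable. (b) The observational distribution is a polynomial function of the values of the visible atoms.*

**Proof:** If $V$ is a sink of $C$, then changing $o(V)$ does not affect $W^o$ for any $W\in C^+$. Therefore

$$Q[C\setminus\{V\}](o)=\sum_v Q[C](o[V\mapsto v]). \tag{2}$$

For (a), list $C$ in topological order as $V_1,\dots,V_s$, and let $C_j=\{V_1,\dots,V_j\}$. Since $V_j$ is a sink of $C_j$, equation (2) gives every $Q[C_j]$ from $Q[C]$. Also $Q[C_j]=\prod_K Q[K\cap C_j]$, where $K$ ranges over the districts of $C$. Telescoping gives
$$Q[K]=\prod_{j:\,V_j\in K}\frac{Q[C_j]}{Q[C_{j-1}]},$$
and the denominators are positive. Part (a) follows by induction from $Q[O]$.

For (b), we show that $Q[C](o)$ is a polynomial in visible atoms for every reachable $C$. Use induction on $|C|$ and, for fixed $C$, on the number of sinks to which $o$ assigns 0. If $C$ is empty, the value is 1. If $C$ has several districts, factor over them. If a sink has value 0, solve (2) for the term with $v=0$.

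In the remaining case, $D(C,o)$ is itself a visible atom. It is connected and has no idle index. A sink has reference value 0 and a nonzero output. Any other $V\in C$ occurs as an input, always with value $o(V)$, so its reference value differs from $o(V)$. ∎

We can now prove the main result. Write $\alpha$ for the list of all visible atoms, $\beta$ for the other atoms occurring in the polynomials at hand, and $\beta'$ for a second copy of the indeterminates $\beta$.

**Theorem 4.3.** *Let $\varphi$ and $\psi$ be formulas, and put $f=\mathrm{NF}(\varphi\wedge\psi)$ and $g=\mathrm{NF}(\psi)$. Then $\Pr(\varphi\mid\psi)$ is identified if and only if*

$$f(\alpha,\beta)\,g(\alpha,\beta')=f(\alpha,\beta')\,g(\alpha,\beta) \tag{3}$$

*as polynomials. In particular, $\varphi$ is identified if and only if every atom in $\mathrm{NF}(\varphi)$ is visible. Moreover:*

*(a) If (3) holds and $g\neq0$, then $f/g$ in lowest terms has the form $a(\alpha)/b(\alpha)$. This expression is defined and equals $\Pr_M(\varphi\mid\psi)$ in every CBN $M$ with $\Pr_M(\psi)>0$, positive or not.*

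*(b) If (3) fails, then there is an $N$ with the following property. For any hidden ranges of size at least $N$, Lebesgue-almost every choice of cpts has arbitrarily small perturbations that preserve the observational distribution and change $\Pr(\varphi\mid\psi)$.*

**Proof:** If $g=0$, then (3) holds and identification is vacuous. So assume $g\ne0$.

Suppose that (3) holds. Substitute for $\beta'$ a rational point at which $g(\alpha,\beta')$ is a nonzero polynomial in $\alpha$. This shows that $f/g=a(\alpha)/b(\alpha)$ for some coprime polynomials $a$ and $b$. They remain coprime in $\mathbb Q[\alpha,\beta]$, so $fb=ga$ implies that $g=bc$ and $f=ac$ for some polynomial $c$. In a CBN with $\Pr_M(\psi)>0$, neither $b$ nor $c$ evaluates to 0. This proves (a). Identification follows from Lemma 4.2(a).

Suppose that (3) fails. Then $\partial(f/g)/\partial\beta_j\ne0$ for some $j$. For given hidden ranges, let $\Theta$ be the polynomial map from the free cpt parameters to the values of $(\alpha,\beta)$. Let $I_N\subseteq\mathbb R[\alpha,\beta]$ be the ideal of polynomials that vanish on the image of $\Theta$ when all hidden ranges have size $N$.

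The parameter space has nonempty interior, so $I_N$ is the kernel of a homomorphism into a polynomial ring, and hence is prime. Adding a hidden value that has probability 0 in every row changes the value of no diagram, because every index is an output. Hence $I_{N+1}\subseteq I_N$, and $\bigcap_N I_N=0$ by Theorem 3.5. Strict chains of prime ideals in $\mathbb R[\alpha,\beta]$ have bounded length, so $I_N=0$ for some $N$.

Fix hidden ranges of size at least $N$. The coordinates of $\Theta$ are then algebraically independent. By the Jacobian criterion for algebraic independence, the differential of $\Theta$ is surjective outside the zero set of a nonzero polynomial. The polynomials $g$ and $g\,\partial f/\partial\beta_j-f\,\partial g/\partial\beta_j$ also remain nonzero when composed with $\Theta$.

Almost every parameter point has all cpt entries positive and avoids these three zero sets. Near such a point $\Theta$ is an open map, so an arbitrarily small perturbation can change $\beta_j$ while fixing all the other coordinates. This changes $f/g$, and by Lemma 4.2(b) it preserves the observational distribution. This proves (b), and shows that $\Pr(\varphi\mid\psi)$ is not identified. ∎

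If $H=\emptyset$, then every singleton is a district of $O$. All atoms are then visible, and we recover Galhotra and Halpern's Theorem 5.3. In Example 3.1, the last two atoms in (1) have two factors for $L$, so they are not visible.

By Theorem 3.4, condition (3) can be checked in time $(kd)^{O(kn)}(|\varphi|+|\psi|)^{O(1)}$, where $k$ counts the interventions in both formulas. We can also locate its exact complexity. A $\mathsf{GapP}$ function is a difference of two $\#\mathsf P$ functions. Equivalently, it is a sum of polynomial-time computable integers over all strings of some polynomial length (Fenner, Fortnow, and Kurtz 1994). The class $\mathsf{C_=P}$ consists of the zero sets of such functions, and contains $\mathsf{coNP}$.

**Theorem 4.4.** *Given $G$, $O$, the observed ranges, $\varphi$, and $\psi$, deciding whether $\Pr(\varphi\mid\psi)$ is identified is $\mathsf{C_=P}$-complete. Hardness holds even if $\psi$ is* true *and the observed variables are binary.*

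**Proof:** We first show that visibility can be tested in polynomial time. It is easy to check whether an atom has the form $D(C,o)$. If it does, then $C$ has one district, and we apply the usual greedy procedure. Start with $T=O$. For as long as possible, shrink $T$ by passing to the district containing $C$ or by deleting a sink outside $C$.

If this ends with $T=C$, then $C$ is reachable. Otherwise $T\supsetneq C$ has one district and all its sinks are in $C$. In that case, no sequence of steps leading from $O$ to $C$ can have a first step that removes part of $T$. Indeed, a district that contains $C$ would contain $T$, and a deleted sink lying in $T$ would be a sink of $T$ outside $C$. So $C$ is not reachable.

Now expand the difference of the two sides of (3) as in the proof of Theorem 3.4, without collecting terms. The result is a sum $\sum_s a_sE_s$ over strings $s$ of polynomial length, which encode the patterns, partitions, and branches chosen. Here $a_s$ is an integer, and $E_s$ is a reduced diagram whose nonvisible components are marked as primed or unprimed. Both can be computed in polynomial time. Let $\mathrm{iso}(E,E')$ count the renamings of indices that carry $E$ to $E'$ and respect the marks. Let $c_E$ be the total coefficient of $E$. Then
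$$\sum_{s,s'}a_sa_{s'}\,\mathrm{iso}(E_s,E_{s'})=\sum_E\mathrm{iso}(E,E)\,c_E^2 .$$
The left side is a $\mathsf{GapP}$ function, and the right side is 0 exactly when (3) holds. This proves membership.

For hardness, the parsimonious Cook–Levin reduction shows that it is $\mathsf{C_=P}$-hard to decide whether two propositional formulas $\chi_0(u)$ and $\chi_1(u)$ have equally many satisfying assignments. Let $\chi(b,u,u')$ say that $u=u'$ and $\chi_b(u)$ holds. Rename its variables $z_1,\dots,z_m$, and write its truth value as $\sum_{S\subseteq[m]}c_S\prod_{i\in S}z_i$. Then
$$c_{[m]}=\pm\sum_z(-1)^{z_1+\dots+z_m}\chi(z),$$
which is, up to sign, the difference of the two counts.

Take binary observed variables $X,Z_1,\dots,Z_m,Y$. Give each consecutive pair in this list its own hidden root as a common parent, and add the edge $X\to Y$. Let
$$\varphi=(X=0)\wedge\chi(\vec Z)\wedge[X\gets1](Y=1).$$
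Then $\Pr(\varphi)=\sum_Sc_S\Pr(\varphi_S)$, where $\varphi_S$ has $\bigwedge_{i\in S}(Z_i=1)$ in place of $\chi(\vec Z)$. If some $j\in[m]$ is missing from $S$, then the variables on the two sides of $Z_j$ use disjoint sets of hidden roots, and
$$\Pr(\varphi_S)=\Pr\Big(X=0\wedge\bigwedge_{i\in S,\,i<j}Z_i=1\Big)\,\Pr\Big(Y=1\wedge\bigwedge_{i\in S,\,i>j}Z_i=1\ \Big|\ X=1\Big).$$
So $\varphi_S$ is identified. On the other hand,
$$\Pr(\varphi_{[m]})=Q[O\setminus\{X\}](\vec1)-Q[O](\vec1),$$
and both terms are values of atoms. The first atom is not visible, since $O$ has one district and $X$ is not a sink of $O$. By Theorem 4.3, $\varphi_{[m]}$ is not identified. Hence $\varphi$ is identified if and only if $c_{[m]}=0$. ∎

## 5 Computing probabilities of necessity and sufficiency

Theorem 4.4 rules out an efficient test for arbitrary formulas, unless $\mathsf P=\mathsf{NP}$. For the counterfactuals of most practical interest (Pearl 2000), there is a simple one.

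**Definition 5.1.** For $X,Y\in O$, the probabilities of *necessity*, of *sufficiency*, and of *necessity and sufficiency* are
$$\begin{aligned}
\mathrm{PN}^{X,Y}&=\Pr([X\gets0](Y=0)\mid X=1\wedge Y=1),\\
\mathrm{PS}^{X,Y}&=\Pr([X\gets1](Y=1)\mid X=0\wedge Y=0),\\
\mathrm{PNS}^{X,Y}&=\Pr([X\gets1](Y=1)\wedge[X\gets0](Y=0)).
\end{aligned}$$

In Example 3.1, the two worlds are sure to use different rows for $L$, but may use the same row for $Y$. With a hidden root as a parent of $Y$, the opposite mismatch can occur. The next definition detects both.

**Definition 5.2.** A path *feeds* $W$ if it contains an observed parent of $W$. For $X\in O$, the *frontier* $\mathrm{Fr}_X(W)$ is the set of observed parents $Z$ of $W$ such that some path from $X$ to $Z$ contains no other observed parent of $W$.

A path from $X$ feeds $W$ exactly when it meets $\mathrm{Fr}_X(W)$. Conversely, $\mathrm{Fr}_X(W)$ consists of the endpoints of those paths from $X$ that feed $W$ and have no proper initial segment that does. Thus two variables have the same frontier if and only if they are fed by the same paths from $X$. Each frontier can be found by one graph search.

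**Theorem 5.3.** *Let $\mathcal X,\mathcal Y\subseteq O$, and let $A$ be the set of ancestors of $\mathcal Y$. The following are equivalent.*

*(a) Every formula that intervenes only on variables in $\mathcal X$, and whose primitive events involve only variables in $O\cap A$, is identified.*

*(b) $\mathrm{PNS}^{X,Y}$ is identified for all $X\in\mathcal X$ and $Y\in\mathcal Y$.*

*(c) $\mathrm{Fr}_X(L)=\mathrm{Fr}_X(W)$ for all $X\in\mathcal X$ and all edges $L\to W$ with $L$ hidden and $W\in A$.*

*The equivalence also holds with either $\mathrm{PN}$ or $\mathrm{PS}$ in place of $\mathrm{PNS}$.*

**Proof:** *(a) implies (b).* This is immediate for PNS. For PN and PS, apply (a) to the numerator and denominator if $X\in A$. If $X\notin A$, both quantities are 0.

*(b) implies (c).* Suppose that (c) fails for $X$ and an edge into an ancestor of $Y\in\mathcal Y$. We claim that there are an edge $L\to W$, with $L$ hidden and $W$ an ancestor of $Y$, and a path $\gamma$ from $X$ to $W$, such that one of the following holds:

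- (I) $L$ is the only parent of $W$ on $\gamma$.
- (II) $\gamma$ contains neither $L$ nor a parent of $L$.

Observe that we obtain (I) whenever a path from $X$ contains a hidden parent, but no observed parent, of some ancestor $W'$ of $Y$. Simply stop the path at the first parent of $W'$ and append $W'$.

Now take an edge $L\to W$ violating (c), and a path from $X$ that feeds just one of its ends. If it feeds $L$, stop it at an observed parent of $L$ and append $L$. The observation then applies with $W'=W$. If it feeds $W$, stop it at an observed parent of $W$ and append $W$. The resulting path contains no observed parent of $L$. If it contains a hidden parent of $L$, the observation applies with $W'=L$. Otherwise it contains no parent of $L$, so it does not contain $L$ either, and (II) holds. This proves the claim.

Extend $\gamma$ to a path ending at $Y$. We define two CBNs $M$ and $M'$ with binary hidden variables. In both, every row of $X$ is a fair coin on $\{0,1\}$. Apart from $X$, $L$, and $W$, variables off the path are constantly 0, and variables on the path copy their predecessors. Here copying a value $v$ means responding $\min(v,1)$. The remaining cpts are as follows.

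| | $M$ | $M'$ |
|---|---|---|
| Case (I) | $L$ copies its predecessor; all rows of $W$ are fair coins | $L=0$; all rows of $W$ are fair coins |
| Case (II) | all rows of $L$ and $W$ are fair coins | all rows of $L$ are fair coins; $W$ adds $L$, mod 2, to a copy of its predecessor |

The quantity $Q[C](o)$ is a sum, over the hidden values, of a product of one cpt entry for each variable in $C\cup H$. The value of $L$ affects at most the entries for $L$ and $W$, and summing over it gives the same result in $M$ and $M'$. So the two CBNs agree on all visible atoms.

In $M$, the interventions $X\gets0$ and $X\gets1$ lead to different rows of $W$, so $\mathrm{PNS}^{X,Y}=1/4$. In $M'$ in case (I), they lead to the same row of $W$, so $\mathrm{PNS}^{X,Y}=0$. In $M'$ in case (II), they lead to the same row of $L$, so $\mathrm{PNS}^{X,Y}=1/2$. In all these CBNs, $X$ is independent of the pair of values of $Y$ under the two interventions, and each of those values is a fair coin. Hence $\mathrm{PN}=\mathrm{PS}=2\,\mathrm{PNS}$. By Theorem 4.3(a), which does not require positivity, none of the three is identified.

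*(c) implies (a).* Variables outside $A$ do not affect those in $A$, so we may delete them. The sets $K^+$, for the districts $K$ of $O$, then partition the variables. Each $K^+$ is connected by edges that leave hidden variables. So (c) gives

> $(*)$ A path from $\mathcal X$ that feeds one variable in $K^+$ feeds all of them.

In particular, every $X\in\mathcal X\cap K$ is a sink of $K$, since the path consisting of $X$ alone does not feed $X$.

Let $\varphi$ be a formula as in (a). Suppose that it involves $k$ interventions, on the sets $T_1,\dots,T_k\subseteq\mathcal X$. Let $o_1,\dots,o_k$ be settings of $O$ that agree with the respective interventions. These are the observed parts of the $k$ worlds exactly when

$$V^{o_i}=o_i(V)\quad\text{for all $i$ and all }V\in O\setminus T_i. \tag{4}$$

Call $(o_1,\dots,o_k)$ *admissible* if, whenever $o_i(V)\ne o_j(V)$, there is a path from $\mathcal X$ to $V$ on which every observed variable has different values in $o_i$ and $o_j$. A variable that differs in two worlds is either intervened on in one of them or has a parent that differs. So (4) can occur only for admissible tuples.

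Fix an admissible tuple. Write $i\sim_Wj$ if $o_i$ and $o_j$ agree on the observed parents of $W$. If $i\not\sim_Wj$, then $W$ is fed by a path from $\mathcal X$ on which all observed variables differ. By $(*)$, the equivalence relation $\sim_W$ is therefore the same for all $W\in K^+$. Call it $\sim_K$.

For a district $K$ and a class $B$ of $\sim_K$, let $E_{K,B}$ be the conjunction of the requirements in (4) with $V\in K$ and $i\in B$. This event depends only on those rows of variables in $K^+$ whose observed entries agree with $o_i$ for $i\in B$. These sets of rows are disjoint for distinct pairs $(K,B)$, so the events $E_{K,B}$ are mutually independent.

By induction along the dag, $W^{o_i}$ is the same for all $i\in B$ when $W\in K^+$. So $E_{K,B}$ is impossible if it demands two values for one variable. Suppose that it does not. Put $C_{K,B}=K\setminus\bigcap_{i\in B}T_i$. Choose a setting $o_{K,B}$ that gives each variable in $C_{K,B}$ its demanded value, and that agrees with $o_i$, for $i\in B$, on the observed parents of $K^+$. These two conditions are compatible: a variable of $K$ with a child in $K^+$ is not in $\mathcal X$, so its demanded value is its value in $o_i$. Then $\Pr(E_{K,B})=Q[C_{K,B}](o_{K,B})$. We conclude that

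$$\Pr(\varphi)=\sum_{(o_1,\dots,o_k)}\ \prod_K\ \prod_{B}Q[C_{K,B}](o_{K,B}), \tag{5}$$

where the sum is over the admissible tuples that satisfy $\varphi$ and make no conflicting demands. Each $C_{K,B}$ is obtained from the district $K$ by deleting sinks, so it is reachable. By Lemma 4.2(a), $\varphi$ is identified. ∎

Taking $\mathcal X=\mathcal Y=O$ gives the exact range of validity of Galhotra and Halpern's conclusion.

**Corollary 5.4.** *Suppose that every hidden variable has an observed descendant. Then all formulas are identified if and only if each hidden variable has the same observed parents as each of its children.*

**Proof:** The frontiers of $W$ are determined by its observed parents. They also determine these parents, since $X\in\mathrm{Fr}_X(W)$ exactly when $X$ is a parent of $W$. ∎

**Example 5.5.** Consider the dag with edges $X\to Z\to Z'\to L\to Y$, $Z\to L$, and $Z\to Y$, where only $L$ is hidden. We have $\mathrm{Fr}_X(L)=\mathrm{Fr}_X(Y)=\{Z\}$, so every formula that intervenes only on $X$ is identified. But $\mathrm{Fr}_{Z'}(L)=\{Z'\}$ and $\mathrm{Fr}_{Z'}(Y)=\emptyset$, so $\mathrm{PN}^{Z',Y}$, $\mathrm{PS}^{Z',Y}$, and $\mathrm{PNS}^{Z',Y}$ are not identified.

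Equation (5) computes PN, PS, and PNS whenever they are identified. Even with nothing hidden, it covers cases that the closed forms in Galhotra and Halpern's Theorem 5.2 do not, because those forms hold the other parents of $Y$ at their actual values. For instance, take $X\to Z\to Y$ together with $X\to Y$, where $X$ is a fair coin and $Z$ and $Y$ copy $X$ and $Z$ with small error probability. Then PN is close to 1, while their expression is close to 0.

When the frontier condition fails, Theorem 4.3 may still identify formulas that involve several worlds in an essential way. We illustrate this by returning to $X\to L\to Y$, now with arbitrary observed ranges. Write $Y_x$ for the value of $Y$ under $X\gets x$, and put $p_x(y)=\Pr(Y=y\mid X=x)$. The determinant identity below is in the spirit of Karlin and McGregor (1959).

**Theorem 5.6.** *In the dag $X\to L\to Y$ with $L$ hidden, a Boolean combination of the events $Y_x=y$ is identified if and only if its indicator is a linear combination of determinants $\det[\mathbf 1(Y_{x_i}=y_j)]_{i,j\le s}$, $s\geq 0$. The expectation of such a determinant is $\det[p_{x_i}(y_j)]$.*

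**Proof:** If $F$ is a random function with independent values, then for any arguments $a_1,\dots,a_s$ and real functions $g_1,\dots,g_s$,
$$\mathbb E\det[g_j(F(a_i))]=\det[\mathbb E\,g_j(F(a_i))].$$
Indeed, both sides vanish if two arguments coincide, and otherwise the rows of the matrix are independent. Apply this first to the responses of $Y$, conditional on those of $L$, and then to the responses of $L$. This gives the stated expectation and proves sufficiency.

For necessity, let $u$ be the indicator of an identified formula, viewed as a function of $(Y_x)_x$. Fix $x\ne x'$, $y\neq y'$, and values for all the arguments other than $Y_x$ and $Y_{x'}$. Consider two CBNs in which $X$ is uniform and $L$ is a function of $X$. In the first, this function is injective. In the second, it merges only $x$ and $x'$. In both, the rows of $Y$ reached from $x$ and $x'$ are uniform on $\{y,y'\}$, and the other rows return the fixed values. These CBNs agree on the visible atoms. Suppressing the fixed arguments, Theorem 4.3(a) gives

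$$u(y,y')+u(y',y)=u(y,y)+u(y',y'). \tag{6}$$

This holds trivially for $y=y'$ as well. Applying (6) to the pairs $(y,y')$, $(y,0)$, and $(y',0)$ shows that
$$u(y,y')-u(y,0)-u(0,y')+u(0,0)$$
changes sign when $y$ and $y'$ are exchanged.

Now write
$$u=\sum_S\sum_{\vec y}c_S(\vec y)\prod_{x\in S}\mathbf 1(Y_x=y_x),$$
where $S$ ranges over sets of values of $X$ and every $y_x$ is nonzero. The coefficient $c_S(\vec y)$ is obtained from $u$ by taking the difference between $y_x$ and 0 in each argument $x\in S$, with the other arguments set to 0. By the preceding paragraph, $c_S$ is alternating. So the terms for each $S$ form a linear combination of determinants. ∎

**Example 5.7.** Let $Y$ have range $\{0,1,2\}$, and let $\varphi$ say that $(Y_0,Y_1)\in\{(0,1),(1,1),(1,2)\}$. Its indicator is
$$\mathbf 1(Y_1=1)+\mathbf 1(Y_0=1)\mathbf 1(Y_1=2)-\mathbf 1(Y_0=2)\mathbf 1(Y_1=1).$$
So in $X\to L\to Y$, whatever the hidden mediator is,
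$$\Pr(\varphi)=p_1(1)+p_0(1)p_1(2)-p_0(2)p_1(1).$$
In $X\to Y\leftarrow L$, however, $\varphi$ is not identified. If $L$ is uniform on $\{0,1,2\}$, the mechanisms $Y=L+X$ and $Y=L-X$ (mod 3) have the same observational distribution, but give $\varphi$ probabilities $2/3$ and $0$. Thus the first graph of the introduction identifies all formulas, the second identifies $\varphi$ but not PNS, and the third identifies neither.

## References

Balke, A. and J. Pearl (1994). Counterfactual probabilities: computational methods, bounds and applications. In *Proc. UAI*.

Beckers, S. (2025a). Nondeterministic causal models. arXiv:2405.14001.

Beckers, S. (2025b). Causal counterfactuals reconsidered. arXiv:2512.12804.

Correa, J. D., S. Lee, and E. Bareinboim (2021). Nested counterfactual identification from arbitrary surrogate experiments. In *Proc. NeurIPS*. arXiv:2107.03190.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics 46*.

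Evans, R. J. and T. S. Richardson (2019). Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli 25*. arXiv:1511.06813.

Fenner, S. A., L. J. Fortnow, and S. A. Kurtz (1994). Gap-definable counting classes. *Journal of Computer and System Sciences 48*.

Galhotra, S. and J. Y. Halpern (2024). Intervention and conditioning in causal Bayesian networks. arXiv:2405.14728.

Karlin, S. and J. McGregor (1959). Coincidence probabilities. *Pacific Journal of Mathematics 9*.

Koch, B. and K. Imai (2025). Statistical decision theory with counterfactual loss. Preprint.

Lovász, L. (2012). *Large Networks and Graph Limits*. American Mathematical Society.

Park, M. W. and S. Lee (2026). Counterfactual identification under Markov equivalence. arXiv:2612.36892.

Pearl, J. (2000). *Causality: Models, Reasoning, and Inference*. Cambridge University Press.

Shpitser, I. and J. Pearl (2007). What counterfactuals can be tested. In *Proc. UAI*. arXiv:1206.5294.

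Tian, J. and J. Pearl (2000). Probabilities of causation: bounds and identification. *Annals of Mathematics and Artificial Intelligence 28*.

Tian, J. and J. Pearl (2002). On the testable implications of causal models with hidden variables. In *Proc. UAI*.

Watson, D. S. and S. Beckers (2026). Probabilities of causation in nondeterministic causal models. arXiv:2611.18245.
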